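\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SR}{{\sf SR}}
\newcommand{\AR}{{\sf AR}}
\newcommand{\ST}{{\sf ST}}
\newcommand{\cl}{{\sf cl}}
\newcommand{\normal}{{\sf N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
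\newcommand{\thh}{\theta^{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Precise Tradeoffs in Adversarial Training\\ for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training gives up some accuracy on clean inputs in exchange for accuracy on perturbed ones. For linear regression, Javanmard, Soltanolkotabi and Hassani computed this tradeoff exactly for isotropic Gaussian features and Euclidean attacks, in the limit where the sample size $n$ and the dimension $p$ are proportional. We characterize it at finite $n$, for every dimension, every positive definite covariance and every attack norm. The standard risk, the adversarial risk and every Lipschitz statistic of the trained model are predicted to accuracy $O(n^{-1/2})$ by three scalar equations, which have a unique solution. The constant depends only on the signal energy and the predicted risk, both measured against the noise variance. We show that no deterministic prediction of the two risks has a better rate. For isotropic features and $\ell_2$ or $\ell_\infty$ attacks, one constant serves all attack radii and all $p$ with $p/n$ bounded away from one. We also deduce that the original asymptotic formula is accurate to order $n^{-1/2}$.
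\end{abstract}

{\bf keywords.} Adversarial Training, Linear Regression, Deterministic Equivalents, Gaussian Comparison Inequalities

\section{Introduction}

A predictor that is accurate on typical data can fail after a small, deliberately chosen change of its input \cite{SZS14}. The usual defense is adversarial training, which fits the model to the worst admissible perturbation of each training point \cite{GSS15,MMS18}. This defense often lowers the accuracy on unperturbed data \cite{TSE19}, and one would like to know by how much.

For linear regression an exact answer was given by Javanmard, Soltanolkotabi and Hassani \cite{JSH20}. Their main theorem expresses the limiting standard and adversarial risks through a scalar minimax problem. It assumes identity covariance, Euclidean attacks and $n/p\to\delta\in(0,\infty)$, and it has no error term. Later work on other attack norms in this model has given population tradeoffs, bounds up to constants and structural properties of the estimator (see Section~\ref{sec:related}). This leaves the following questions.
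\begin{quote}
\textit{Is there an exact description of the tradeoff for an arbitrary covariance and an arbitrary attack norm? Does it survive when $p$ is far larger than $n$? How accurate is it at a given sample size?}
\end{quote}

\noindent\textbf{Contributions.} We answer these questions in the Gaussian linear model of Section~\ref{sec:form}.
\begin{itemize}[leftmargin=*]
\item We attach to each instance a denoising problem, calibrated by three equations with a unique solution (Section~\ref{sec:seq}). Our main result, Theorem~\ref{thm:main}, shows that it predicts both risks and each Lipschitz statistic of the estimator to accuracy $O(n^{-1/2})$. The constant is polynomial in a single number $K$. It does not otherwise depend on the dimension, the covariance or the perturbation set.
\item We prove that the order $n^{-1/2}$ cannot be improved, by a lower bound that holds in each individual instance (Section~\ref{sec:opt}).
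\item We bound $K$ explicitly (Section~\ref{sec:K}). The cases covered include $\ell_\infty$ attacks with arbitrarily correlated features, power-law spectra in any dimension, and arbitrarily small radii in overparametrized models.
\item In the setting of \cite{JSH20}, we show that their formula holds at finite $n$ with error $O(n^{-1/2})$ (Section~\ref{sec:iso}).
\end{itemize}

\section{Problem formulation}\label{sec:form}

\begin{definition}[Linear Regression Setting]\label{def:model}
The data are $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\normal(0,\Sigma)$ in $\R^p$ and
\[
y_i=\ip{x_i}{\theta_0}+w_i,\qquad w_i\sim\normal(0,\sigma_0^2)\ \text{independent of }x_i,
\]
where $\Sigma\succ0$ and $\sigma_0>0$. The perturbation set $\cS\subset\R^p$ is compact, convex and symmetric about the origin. Its support function is the seminorm
\[
N(\theta)=\max_{x'\in\cS}\ip{x'}{\theta}.
\]
We assume that $d_0:=\dim\{\theta:N(\theta)=0\}<n$.
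\end{definition}

If $\cS$ is the ball of radius $\eps>0$ of a norm, then $N$ is $\eps$ times the dual norm and $d_0=0$. If $\cS=\{0\}$, the assumption reads $p<n$. Since $\ip{x'}{\theta}$ ranges over $[-N(\theta),N(\theta)]$ for $x'\in\cS$, the adversarial training loss is
\begin{equation}\label{eq:loss}
\cL(\theta)=\frac1{2n}\sum_{i=1}^n\max_{x'\in\cS}\big(y_i-\ip{x_i+x'}{\theta}\big)^2
=\frac1{2n}\sum_{i=1}^n\big(|y_i-\ip{x_i}{\theta}|+N(\theta)\big)^2 .
\end{equation}
This convex function is constant along a subspace and coercive modulo that subspace, so it attains its minimum. We let $\hth$ be any measurable minimizer. We write $\|\theta\|_\Sigma=\|\Sigma^{1/2}\theta\|$, where $\|\cdot\|$ is the Euclidean norm, and $\omega_0^2=\sigma_0^2+\|\theta_0\|_\Sigma^2$.

\medskip
\noindent\textbf{Standard risk.} For a fresh pair $(x,y)$,
\[
\SR(\theta)=\E(y-\ip{x}{\theta})^2=\sigma_0^2+\|\theta-\theta_0\|_\Sigma^2 .
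\]

\noindent\textbf{Adversarial risk.} Let the adversary use the set $t\cS$ at test time, where $t\ge0$. The test residual is Gaussian, so as in \cite[Lemma 3.1]{JSH20},
\[
\AR_t(\theta)=\E\max_{x'\in t\cS}(y-\ip{x+x'}{\theta})^2=F\big(\sqrt{\SR(\theta)},\,tN(\theta)\big)^2,
\]
where $F(x_1,x_2)^2=x_1^2+2\sqrt{2/\pi}\,x_1x_2+x_2^2$. Unlike \cite{JSH20}, we do not divide the risks by $p$.

\medskip
\noindent\textbf{The known limit.} Let $\Sigma=I$ and let $\cS$ be the Euclidean ball of radius $\eps>0$. Suppose that $n/p\to\delta\in(0,\infty)$, $\sigma_0^2/p\to\sigma^2$ and $\|\theta_0\|^2/p\to V^2$. Then \cite[Theorem 3.3]{JSH20} states that, in probability,
\begin{equation}\label{eq:JSH}
\|\hth-\theta_0\|/\sqrt p\to\alpha_*,\qquad \|\hth\|/\sqrt p\to\nu_* .
\end{equation}
The constants $\alpha_*,\nu_*$ depend only on $(\delta,V,\sigma,\eps)$ and are read off from a minimax problem in five scalar variables. We use \eqref{eq:JSH} only in Corollary~\ref{cor:iso}.

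\section{Main Results}

\subsection{The equivalent sequence model}\label{sec:seq}

Let $g\sim\normal(0,1)$ and $h\sim\normal(0,I_p)$ be independent, and let $\ST(x;t)={\rm sign}(x)(|x|-t)_+$. Given $\omega>0$, $s\ge0$ and $\mu>0$, put
\begin{equation}\label{eq:scalar}
r=\frac{\ST(\omega g;\mu s)}{1+\mu},\quad \psi=\frac{\omega g-r}{\mu},\quad \bar r=\E|r|,\quad
\beta=(\E\psi^2)^{1/2},\quad \tau=\frac{\omega\beta}{\E[g\psi]},
\end{equation}
and define the denoiser
\begin{equation}\label{eq:denoiser}
\thh=\arg\min_{\theta\in\R^p}\ \frac1{2\tau}\Big\|\Sigma^{1/2}(\theta-\theta_0)-\frac{\tau h}{\sqrt n}\Big\|^2+\frac1{2\beta}\big(N(\theta)+\bar r\big)^2 .
\end{equation}
The three parameters are calibrated by the equations
\begin{equation}\label{eq:system}
\omega^2=\sigma_0^2+\E\|\thh-\theta_0\|_\Sigma^2,\qquad s=\E N(\thh),\qquad
\mu\beta=\frac1{\sqrt n}\E\ip{h}{\Sigma^{1/2}\thh}.
\end{equation}
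The following proposition is proved in Appendix~\ref{app:exist}.

\begin{propo}\label{pro:exist}
In the setting of Definition~\ref{def:model}, the system \eqref{eq:system} has exactly one solution $(\omega,s,\mu)\in(0,\infty)\times[0,\infty)\times(0,\infty)$.
\end{propo}

The penalty in \eqref{eq:denoiser} is quadratic in $N$. This curvature makes $N(\thh)$ concentrate however large $p$ is.

\subsection{Algorithmic tradeoffs at finite sample size}

For the solution of \eqref{eq:system}, set
\[
\lambda=s+\bar r,\qquad K=\frac{\omega^2+\|\theta_0\|_\Sigma^2}{\sigma_0^2}.
\]
We will see that $0<\lambda\le\omega_0\le\sqrt K\sigma_0$. Our main theorem is proved in Section~\ref{sec:pfmain}.

\begin{theorem}\label{thm:main}
There is a universal constant $c_*$ such that the following holds, with $C_K=(2K)^{c_*}$, for every instance $(n,p,\Sigma,\theta_0,\sigma_0,\cS)$ of Definition~\ref{def:model}. Let $\varphi:\R^p\to\R$ be $1$-Lipschitz with respect to $\|\cdot\|_\Sigma$, and put
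\[
D(\theta)=\frac{\big(\sqrt{\SR(\theta)}-\omega\big)^2}{\sigma_0^2}+\frac{(N(\theta)-s)^2}{\lambda^2}+\frac{\big(\varphi(\theta)-\E\varphi(\thh)\big)^2}{\sigma_0^2}.
\]
Then
\begin{itemize}
\item[(a)] $\E\min\{1,D(\hth)\}\le C_K/n$;
\item[(b)] $\PP\big(D(\hth)>x^2\big)\le2\exp(-nx^4/C_K)$ for all $x\in(0,1)$.
\end{itemize}
\end{theorem}

Part (a) gives the rate $n^{-1/2}$, and part (b) controls larger deviations. The statement about $N(\hth)$ is not a case of the one about $\varphi$, because the Lipschitz constant of $N$ with respect to $\|\cdot\|_\Sigma$ is unrestricted.

The function $F(x_1,x_2)=\|x_1|g|+x_2\|_{L^2}$ is $1$-Lipschitz in each argument, and $\lambda\le\sqrt K\sigma_0$. Hence, after enlarging $c_*$, the theorem gives both risks at once.

\begin{corollary}\label{cor:risk}
For every $t\ge0$,
\[
\E\min\bigg\{1,\ \frac{\big(\sqrt{\SR(\hth)}-\omega\big)^2}{\sigma_0^2}+\frac{\big(\sqrt{\AR_t(\hth)}-F(\omega,ts)\big)^2}{(1+t)^2\sigma_0^2}\bigg\}\le\frac{C_K}{n}.
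\]
\end{corollary}

A test adversary with a different perturbation set is also covered when its support function is Lipschitz with respect to $\|\cdot\|_\Sigma$. One takes $\varphi$ to be a multiple of that function.

\subsection{Optimality of the rate}\label{sec:opt}

No other deterministic prediction is more accurate in order. The proof is in Section~\ref{sec:pflower}.

\begin{theorem}\label{thm:lower}
Consider any instance of Definition~\ref{def:model}, and let $\hth$ be the minimizer of $\cL$ with least $\|\cdot\|_\Sigma$. For all numbers $\omega',s'>0$, with probability at least $1/4$,
\[
|N(\hth)-s'|\ge\frac{s'}{\sqrt{18Kn}}\qquad\text{and}\qquad
\Big|\sqrt{\SR(\hth)}-\omega'\Big|+\Big|\sqrt{\AR_1(\hth)}-F(\omega',s')\Big|\ge\frac{s'}{6\sqrt{Kn}}.
\]
\end{theorem}

Thus Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:risk} (for $t=1$) have the exact order whenever $K$ is bounded and $s/\sigma_0$ is bounded below. Some dependence on $K$ is also necessary. For $\cS=\{0\}$ and $p=n-1$, the variable $\SR(\hth)/\sigma_0^2-1$ is a ratio $\chi^2_{n-1}/\chi^2_2$ of independent variables and does not concentrate. We have not optimized the exponent $c_*$.

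\subsection{The role of the dimension and of the attack radius}\label{sec:K}

The number $K$ is determined by \eqref{eq:system}, but it can be bounded without solving the equations. For $t\ge0$ let
\[
d(t)={\rm dist}\big(h/\sqrt n,\ t\,\Sigma^{-1/2}\cS\big),\qquad \bar d(t)=\big(\E d(t)^2\big)^{1/2}.
\]
As $t$ grows, $t\cS$ exhausts the span of $\cS$. So $\bar d$ decreases from $\sqrt{p/n}$ to $\sqrt{d_0/n}<1$.

\begin{propo}\label{pro:K}
Let $\eta\in(0,1)$ and $t\ge0$ satisfy $\bar d(t)\le1-\eta$.
\begin{itemize}
\item[(a)] We have $\omega\le(2+t)\,\omega_0/\eta$.
\item[(b)] If also $\bar d(t/\kappa)\ge1+\eta$ for some $\kappa\ge1$, and $n\ge C_0^2/\eta^2$, then $\omega\le C_0\sqrt\kappa\,\omega_0/\eta$. Here $C_0$ is universal.
\end{itemize}
\end{propo}

The bound in (b) is unchanged when $\cS$ is rescaled, so it holds for all radii together. Appendix~\ref{app:K} proves the proposition and deduces that $K\le C\omega_0^2/\sigma_0^2$ for $n\ge C$ in each of the following cases. The constant $C$ depends only on $\eta\in(0,1/2]$.
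\begin{enumerate}[label=(E\arabic*)]
\item $\sqrt{p/n}\le1-\eta$, with any $\Sigma$ and any $\cS$.
\item $\cS$ is the ball of radius $\eps\ge\eta\E\|x\|_\circ/\sqrt n$ of any norm $\|\cdot\|_\circ$, with any $\Sigma$ and any $p$. For $\ell_\infty$ attacks and $\Sigma_{jj}\le1$ this holds once $\eps\ge\eta\sqrt{2\log(2p)/n}$. No sparsity or restricted eigenvalue condition is needed.
\item $\Sigma=I$, $\sqrt{p/n}\ge1+4\eta$, and $\cS$ is an $\ell_2$ or $\ell_\infty$ ball of any positive radius.
\item $\cS$ is an $\ell_2$ ball of any positive radius, $p\ge9n$, and the eigenvalues $l_1\ge l_2\ge\cdots$ of $\Sigma$ satisfy $\sum_{j>n/16}l_j\le n\,l_{9n}/\eta$. This covers $l_j=j^{-\alpha}$ for every $\alpha>1$, with $\eta$ depending only on $\alpha$.
\end{enumerate}
When $p>n$ and the radius is small, $\hth$ is a minimum-norm interpolator, and for large radii it is zero \cite{RZBS23}. In (E3) and (E4) a single constant therefore covers every radius between these two extremes.

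\subsection{Isotropic features and Euclidean attacks}\label{sec:iso}

We finally return to the model of \cite{JSH20} and bound the error of their formula. The proof is in Section~\ref{sec:pfiso}.

\begin{corollary}\label{cor:iso}
Let $\Sigma=I$ and let $\cS$ be the Euclidean ball of radius $\eps>0$. Put $\delta=n/p$, $V^2=\|\theta_0\|^2/p$ and $\sigma^2=\sigma_0^2/p$, and let $\alpha_*,\nu_*$ be the constants in \eqref{eq:JSH} for these parameters. If $\max\{\delta,1/\delta,V/\sigma\}\le L$ and $\max\{\eps,|\delta-1|\}\ge1/L$, then
\[
\E\min\bigg\{1,\ \frac1{\sigma^2}\Big(\sqrt{\SR(\hth)/p}-\sqrt{\sigma^2+\alpha_*^2}\Big)^2+\frac{\eps^2}{\sigma^2}\Big(\frac{\|\hth\|}{\sqrt p}-\nu_*\Big)^2\bigg\}\le\frac{C(L)}n .
\]
\end{corollary}

\section{Further Related Work}\label{sec:related}

The closest result is \cite{JSH20}. Its method has been applied to adversarial classification, where anisotropic data and non-Euclidean attacks have been treated \cite{JS22,TPT20,TVLK24,VTLK26}. It has also been applied to random features regression \cite{HJ24} and to Wasserstein robust regression \cite{ASD22}. These are limit theorems in the proportional regime. For adversarial linear regression itself, \cite{XZC21} studies the population minimizer under $\ell_2$ attacks and its estimation, and \cite{DS24} studies the best achievable tradeoff for general norms. The paper \cite{RZBS23} relates $\hth$ to minimum-norm interpolation, ridge regression and the Lasso. Recently \cite{Sab26} derived exact dynamics for $\ell_2$ adversarial training with general covariance. That work concerns streaming stochastic gradient descent and not the minimizer of \eqref{eq:loss}.

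A second line of work gives finite-sample versions of exact asymptotics. Arguments based on the convex Gaussian minimax theorem (CGMT) \cite{Gor88,Sto13,TOH14} do so for the Lasso with well-conditioned covariance \cite{MM21,CMW23}. Their deviation bounds resemble Theorem~\ref{thm:main}(b) and resolve errors down to about $n^{-1/4}$. Convex constrained least squares is treated in \cite{Han23}. Dimension-free deterministic equivalents are known for ridge regression, which has a closed form \cite{CM24,MS24}. For general norms and covariances, \cite{KZSS21,ZKSS21} obtain dimension-free upper bounds on the risk from Gordon's inequality.

Our proof borrows two ideas. Applying Gordon's inequality to both a convex problem and its dual goes back to \cite{Sto13,TOH14}. Solving calibration equations through a convex program in $L^2$ follows \cite{MRSY19,CMW23,BK23}. Expected values of the primary and auxiliary problems are also compared in \cite{GMH26}, for matrix variables and without a rate. What we add is a comparison of penalized problems that is accurate to order $1/n$, together with curvature estimates for the adversarial loss that hold uniformly in $(p,\Sigma,\cS)$.

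\section{Sketch and roadmap of the proof}

\noindent\textbf{Step I: Properties of the sequence model (Section~\ref{sec:prelim}).} We bound the calibrated parameters in terms of $K$. All fluctuations that matter are then collected in one random variable $\cE$ with $\E\cE^2=O(1/n)$.

\medskip
\noindent\textbf{Step II: Reduction to penalized auxiliary problems (Section~\ref{sec:reduce}).} We write the training problem as a saddle point problem and perturb it by $\pm\Pi$, where $\Pi$ is the squared deviation that we want to bound. The gap between the two perturbed values controls $\Pi$ at the saddle point. Each value fluctuates on the scale $n^{-1/2}$, so comparing them with high probability would give only the rate $n^{-1/4}$. We compare their expectations instead.

\medskip
\noindent\textbf{Step III: Matching bounds on the auxiliary problems (Sections~\ref{sec:low} and~\ref{sec:up}).} We bound one auxiliary value from below and the other from above by the same random variable, up to $O(\cE^2)$. The necessary curvature comes from two explicit perturbations. For the lower bound we shift dual weight between small and large residuals. For the upper bound we dilate $\thh$ and use the homogeneity and symmetry of $N$.

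\medskip
\noindent\textbf{Step IV: Completing the proofs (Section~\ref{sec:finish}).} We remove a localization made in Step II and derive the results.

\section{Proofs}

\subsection{Notations}
The substitution $\theta\mapsto\Sigma^{1/2}\theta$, $\cS\mapsto\Sigma^{-1/2}\cS$ reduces the problem to $\Sigma=I$. Multiplying $(\theta_0,\sigma_0)$ by a constant multiplies $\hth,\thh,\omega,s,\beta,\tau,\lambda$ by that constant and leaves $\mu$ unchanged. We therefore assume $\Sigma=I$ and $\sigma_0=1$. The solution of \eqref{eq:system} then has $1\le\omega\le\sqrt K$, and $\omega_0\le\sqrt K$.

The symbols $C$, $c$, $\lesssim$ and $O(\cdot)$ involve positive constants that lie between two universal powers of $2K$. Theorem~\ref{thm:main} is trivial for $n<2K$, so in its proof we assume $n\ge2K$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For vectors in $\R^n$, $P_n$ is the average of the entries, $\ip uv_n=P_n(uv)$ and $\|u\|_n^2=\ip uu_n$. Products and scalar functions act entrywise.

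Let $h_0\sim\normal(0,1)$ be independent of all other variables. Put $\xi=h/\sqrt n$, $v=\theta_0+\tau\xi$ and
\[
m=|r|+s,\qquad b=\mu\beta,\qquad \Lambda=\lambda^2/\beta,
\]
so that $\lambda=\E m$. Define
\[
R(\theta)=\sqrt{1+\|\theta-\theta_0\|^2},\qquad B(\theta)=\ip{\xi}{\theta-\theta_0}-\frac{h_0}{\sqrt n},\qquad M(\theta)=\frac{N(\theta)-s}{\lambda}.
\]
A subscript $h$, as in $R_h$, denotes evaluation at $\thh$. We use the Gaussian Poincar\'e inequality $\Var f\le\E\|\nabla f\|^2$. It implies that, if $f\ge0$ is $L$-Lipschitz,
\begin{equation}\label{eq:poinc}
\E(f-\|f\|_2)^2=2\|f\|_2(\|f\|_2-\E f)\le2\Var f\le2L^2 .
\end{equation}

\subsection{Properties of the sequence model}\label{sec:prelim}

The four lemmas of this section are proved in Appendix~\ref{app:lemmas}. The first two hold for every triple $(\omega,s,\mu)$.

\begin{lemma}\label{lem:scalar}
\begin{itemize}
\item[(a)] $\ST(\psi;s)=r$, $|r|\le|\psi|\le m$, $r\psi=|r|m$, and $b\le\omega\le b+\|r\|_2$.
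\item[(b)] $|\psi|/\beta$ and $m/\lambda$ are at most $2\max\{1,|g|\}$. Moreover $\beta\le\|m\|_2\le2\lambda$ and $\omega\le\tau\le2\omega$.
\item[(c)] There is a function $e$ of $g$ with $|e|\le1$, $\E[e\psi^2]=0$ and $\chi:=\E[em]/\lambda\ge c'\omega/(\omega+s)$, where $c'>0$ is universal.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:den}
Let $Q=R^2/(2\tau)-B+\Lambda(1+M)^2/2$ and $\zeta=\tau(N_h+\bar r)/\beta$. Then $v-\thh\in\zeta\cS$, $\ip{v-\thh}{\thh}=\zeta N_h$, and for all $\theta$,
\begin{equation}\label{eq:growth}
Q(\theta)-Q_h\ge\frac{\|\theta-\thh\|^2}{2\tau}+\frac\Lambda2\big(M(\theta)-M_h\big)^2 .
\end{equation}
As functions of $h$, $\thh$ is $\tau/\sqrt n$-Lipschitz and $N_h$ is $\sqrt{\beta\tau/(4n)}$-Lipschitz.
\end{lemma}

From now on $(\omega,s,\mu)$ solves \eqref{eq:system}. Put $a=\E\ip{\thh-\theta_0}{\thh}$ and $\bar\theta=\E\thh$.

\begin{lemma}\label{lem:par}
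\begin{itemize}
\item[(a)] $\|m\|_2\le\omega_0$ and $\omega^2-\omega_0^2\le a\le\omega^2-1$.
\item[(b)] $\E[\zeta N_h]=\tau b-a$ and $|a/\tau-b+\lambda s/\beta|\le\tau/(4n)$.
\item[(c)] If $n\ge2K$, then $1/(12\omega)\le\Lambda\le3K$.
\end{itemize}
\end{lemma}

Thus $\omega,\tau,\Lambda,\chi$ lie between $c$ and $C$, and $s,\lambda,\beta,b,|a|\lesssim1$. We have no lower bound on $\beta$ or $b$, and no upper bound on $\mu$.

In the rest of Section~6, $g\sim\normal(0,I_n)$ is independent of $(h,h_0)$, and $r,\psi,m,e$ are the vectors obtained by applying the scalar functions above to its entries. Let $\cE$ be $n^{-1/2}$ plus the sum of the absolute values of the following quantities:
\begin{itemize}
\item $P_nf-\E P_nf$, for $f$ among $g^2$, $m^2/\lambda^2$, $e^jm/\lambda$, $e^jg\psi/\beta$ and $e^j\psi^2/\beta^2$, with $j=0,1,2$;
\item $\sup_x\big|P_n1_{\{|g|\le x\}}-\PP(|g_1|\le x)\big|$;
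\item $R_h-\omega$, $\ B_h-b$, $\ M_h$, $\ \varphi(\thh)-\E\varphi(\thh)$, $\ \ip{\thh-\theta_0}{\thh}-a$, $\ B(0)$ and $B(\bar\theta)$.
\end{itemize}

\begin{lemma}\label{lem:E}
$\E\cE^2\lesssim1/n$.
\end{lemma}

\subsection{Reduction to penalized auxiliary problems}\label{sec:reduce}

For $u\in\R^n$ and $x\ge0$ let
\begin{equation}\label{eq:Psi}
\Psi(u,x)=\tfrac12x^2-\tfrac12\|\ST(u;x)\|_n^2=\max_{m'\ge|u|}\ \big\{xP_nm'-\tfrac12\|m'\|_n^2\big\}.
\end{equation}
This function is concave in $u$, and convex and nondecreasing in $x$. Its derivative in $x$ is $P_n\max\{|u|,x\}$, which is $1$-Lipschitz in $x$. Let $X$ be the matrix with rows $x_i$, and put
\[
\cH(\theta,u)=\frac1\beta\Big(\ip{u}{y-X\theta}_n+\Psi(u,N(\theta))\Big).
\]
Then $\cH$ is convex in $\theta$ and concave in $u$, and $\max_{u\in\R^n}\cH(\theta,u)=\cL(\theta)/\beta$. With $\rho(u)=\|u\|_n/\beta$, we localize to the compact convex sets
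\[
\Theta=\{\theta:R(\theta)\le\omega+1,\ M(\theta)\le1\},\qquad U=\{u:\rho(u)\le2\}.
\]
By Jensen's inequality $\bar\theta\in\Theta$. On $\Theta$ we have $|M|\le1$ and $D\lesssim1$. The penalty and the auxiliary objective are
\begin{align*}
\Pi(\theta,u)&=D(\theta)+(\rho(u)-1)^2,\\
\cA(\theta,u)&=\frac1\beta\Big(R(\theta)\ip gu_n-\|u\|_nB(\theta)+\Psi(u,N(\theta))\Big).
\end{align*}
Finally let
\[
J=\frac\omega\tau(R-\omega)-(B-b)+\Lambda M,\qquad
Z_0=\frac{\|m\|_n^2+\mu(\|\psi\|_n^2-\beta^2)}{2\beta},\qquad Z=Z_0+J_h .
\]
Note that $|J_h|\lesssim\cE$ and $|Z|\lesssim1+\cE$. The core of the proof is the next statement, which is deterministic.

\begin{propo}\label{pro:sandwich}
There are constants $c_1$ and $C$ such that, for all values of $(g,h,h_0)$,
\begin{align}
\min_{\theta\in\Theta}\max_{u\in U}\ (\cA-c_1\Pi)&\ge Z-C\cE^2,\label{eq:low}\\
\max_{u\in U}\min_{\theta\in\Theta}\ (\cA+c_1\Pi)&\le Z+C\cE^2.\label{eq:up}
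\end{align}
\end{propo}

We prove it in Sections~\ref{sec:low} and~\ref{sec:up}. To transfer it to $\cH$ we use Gordon's inequality in its original form, with an extra scalar Gaussian and no factor $2$.

\begin{lemma}[Gordon \cite{Gor85,Gor88}; see also \cite{TOH14}]\label{lem:gordon}
Let $G\in\R^{n\times k}$, $g\in\R^n$, $h'\in\R^k$ and $\gamma\in\R$ have independent standard normal entries. Let $f(z,u)$ be continuous on a product of compact subsets of $\R^k$ and $\R^n$. Then
\[
\min_z\max_u\ \big\{u^{\sf T}Gz+\gamma\|u\|\|z\|+f(z,u)\big\}
\]
stochastically dominates $\min_z\max_u\{\|z\|\ip gu+\|u\|\ip{h'}z+f(z,u)\}$.
\end{lemma}

Applying the lemma to $-f$, with the roles of $z$ and $u$ exchanged, gives the opposite domination for $\max_u\min_z$. Neither statement needs convexity. Define
\[
V^-=\min_\Theta\max_U\Big(\cH-\frac{c_1}2\Pi\Big),\qquad V^+=\max_U\min_\Theta\Big(\cH+\frac{c_1}2\Pi\Big),\qquad W=\frac2{c_1}(V^+-V^-).
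\]

\begin{lemma}\label{lem:W}
Every saddle point $(\tilde\theta,\tilde u)$ of $\cH$ on $\Theta\times U$ satisfies $\Pi(\tilde\theta,\tilde u)\le W$. Moreover $\E W\lesssim1/n$.
\end{lemma}

\begin{proof}
Let $V_0$ be the saddle value. Choosing $\theta=\tilde\theta$ gives $V^-\le V_0-\frac{c_1}2D(\tilde\theta)$. Choosing $u=\tilde u$ gives $V^+\ge V_0+\frac{c_1}2(\rho(\tilde u)-1)^2$. This proves the first claim.

Write $y-X\theta=Gz$ with $G=[w,X]$ and $z=(1,\theta_0-\theta)$, so that $\|z\|=R(\theta)$. Take $h'=(h_0,h)$. After division by $n\beta$, Lemma~\ref{lem:gordon} compares $\cH+\gamma\rho R/\sqrt n$ with $\cA$. On $\Theta\times U$ we have $|\rho R-\omega|\le2|R-\omega|+\omega|\rho-1|\lesssim\sqrt\Pi$. Therefore
\[
\Big|\frac{\gamma\rho R}{\sqrt n}-\frac{\gamma\omega}{\sqrt n}\Big|\le\frac{c_1}2\Pi+\frac{C\gamma^2}n .
\]
The term $\gamma\omega/\sqrt n$ has mean zero and does not depend on $(\theta,u)$. It follows that
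\[
\E V^-\ge\E\min_\Theta\max_U\Big(\cH+\frac{\gamma\rho R}{\sqrt n}-c_1\Pi\Big)-\frac Cn
\ge\E\min_\Theta\max_U(\cA-c_1\Pi)-\frac Cn .
\]
By \eqref{eq:low} and Lemma~\ref{lem:E}, $\E V^-\ge\E Z-C/n$. The opposite domination and \eqref{eq:up} give $\E V^+\le\E Z+C/n$ in the same way. Subtracting cancels $\E Z$.
\end{proof}

\subsection{Lower bound on the auxiliary problem}\label{sec:low}

We first dispose of large fluctuations in both parts of Proposition~\ref{pro:sandwich}. Taking $u=0$ shows that the left side of \eqref{eq:low} is at least $-C$. Taking $\theta=\bar\theta$ shows that the left side of \eqref{eq:up} is at most
\[
2(\omega+1)\|g\|_n+2|B(\bar\theta)|+2\Lambda+C\lesssim1+\cE .
\]
Since $|Z|\lesssim1+\cE$, both inequalities hold when $\cE$ exceeds a given constant $c_0$. So here and in Section~\ref{sec:up} we assume $\cE\le c_0$, with $c_0$ small. Then
\[
\hat\rho:=\rho(\psi)=1+O(\cE),\qquad \|r\|_n\le\|\psi\|_n\lesssim\beta,\qquad \|m\|_n^2\lesssim\lambda^2\lesssim\beta .
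\]

Fix $\theta\in\Theta$, put $\Delta=\|\theta-\thh\|$, and drop the argument $\theta$ from $R,B,M,J$.

\medskip
\noindent\textbf{Growth of $J$.} The function $\min\{R,\omega+1\}$ is $\ell$-Lipschitz on $\R^p$, where $\ell=(1-(\omega+1)^{-2})^{1/2}\le1-c$. Hence $|R-\omega|\le\ell\Delta+\cE$, and by convexity of the square $(R-\omega)^2\le\ell\Delta^2+\cE^2/(1-\ell)$. Up to an additive constant,
\[
Q=J+\frac{(R-\omega)^2}{2\tau}+\frac{\Lambda M^2}2 .
\]
So \eqref{eq:growth} gives
\begin{equation}\label{eq:Jgrowth}
J-J_h\ge\frac{\Delta^2-(R-\omega)^2}{2\tau}-\Lambda|M|\cE\ge c\Delta^2-C\cE(|M|+\cE).
\end{equation}

\noindent\textbf{Choice of $u$.} Let $\eta=\eta_0M$, where $\eta_0\le1/4$ is a constant to be chosen. Until it is chosen, no implied constant depends on it. Take
\[
u=(1+\eta e)\psi,\qquad m'=(1+\eta e)m\ge|u| .
\]
Then $\rho=\rho(u)\in[1/2,2]$, so $u\in U$. By Lemma~\ref{lem:scalar}(c) and the definitions of $\tau$ and $\cE$,
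\begin{equation}\label{eq:coef}
\rho=1+O(\cE+\eta^2),\qquad \frac{\ip gu_n}\beta=\frac\omega\tau+O(\cE+|\eta|),\qquad \frac{P_nm'}\lambda=1+\chi\eta+O(\cE).
\end{equation}
Inserting $m'$ in \eqref{eq:Psi} and regrouping, we get
\begin{equation}\label{eq:regroup}
\cA(\theta,u)\ge T+\rho J+(R-\omega)\Big(\frac{\ip gu_n}\beta-\frac{\rho\omega}\tau\Big)+\Lambda M\Big(\frac{P_nm'}\lambda-\rho\Big),
\end{equation}
where $\beta T=\omega\ip gu_n-b\|u\|_n+sP_nm'-\frac12\|m'\|_n^2$. We have $\omega g=r+\mu\psi$, $ru=|r|m'$ and $b\|u\|_n\le\frac\mu2(\beta^2+\|u\|_n^2)$. Therefore
\begin{align*}
\beta T&\ge\ip m{m'}_n-\tfrac12\|m'\|_n^2+\mu\big(\ip\psi u_n-\tfrac12\|u\|_n^2-\tfrac12\beta^2\big)\\
&=\beta Z_0-\tfrac12\|m'-m\|_n^2-\tfrac\mu2\|u-\psi\|_n^2 .
\end{align*}
Since $\|m\|_n^2\lesssim\beta$ and $\mu\|\psi\|_n^2\lesssim b\beta\lesssim\beta$, this gives $T\ge Z_0-C\eta^2$.

Now write $\rho J=J_h+(\rho-1)J_h+\rho(J-J_h)$ and substitute \eqref{eq:Jgrowth} and \eqref{eq:coef} into \eqref{eq:regroup}. Using $|R-\omega|\le\Delta+\cE$ and $|M|\le1$, we obtain
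\[
\cA(\theta,u)\ge Z+c\Delta^2+\Lambda\chi\eta_0M^2-C\Big(\eta_0^2M^2+\eta_0|M|\Delta+\cE(\Delta+|M|+\cE)\Big).
\]
Choose $\eta_0$ small. Young's inequality then gives
\[
\cA(\theta,u)\ge Z+c(\Delta^2+M^2)-C\cE^2 .
\]
On the other hand $\Pi(\theta,u)\lesssim\Delta^2+M^2+\cE^2$, by \eqref{eq:coef} and because $R$ and $\varphi$ are $1$-Lipschitz. This proves \eqref{eq:low} for $c_1$ small enough.

\subsection{Upper bound on the auxiliary problem}\label{sec:up}

Fix $u\in U$ and write $\rho=\rho(u)$. Let $\cl(x)=x-\ST(x;s)$ be the projection onto $[-s,s]$. Define
\[
k=\ST(u;s)-r,\qquad q=|\cl(u)-\cl(\psi)|,
\]
\[
\Gamma=\frac1\beta\Big(\tfrac12\|k\|_n^2+P_n(|r|q)+\mu\big(\|u\|_n\|\psi\|_n-\ip u\psi_n\big)\Big),\qquad \cG=\sqrt\Gamma+\cE .
\]
The three terms of $\Gamma$ are nonnegative. Also $\Gamma\lesssim1$, because $|k|$ and $q$ are at most $|u-\psi|$ and $\|u-\psi\|_n\lesssim\beta$.

\medskip
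\noindent\textbf{The value at the predicted point.} Let
\[
f(u)=\frac1\beta\Big(\omega\ip gu_n-b\|u\|_n+\Psi(u,s)\Big).
\]
Where $r\ne0$ we have $\cl(\psi)=s\,{\rm sign}(r)$, so $r\,\cl(u)=|r|s-|r|q$ in every coordinate. Since $u=r+k+\cl(u)$, we get the entrywise identity
\[
ru+\tfrac12s^2-\tfrac12(r+k)^2=\tfrac12m^2-\tfrac12k^2-|r|q .
\]
Together with $\omega g=r+\mu\psi$, it yields
\begin{equation}\label{eq:f}
f(u)=Z_0-\Gamma+b(\hat\rho-1)\Big(\rho-\frac{\hat\rho+1}2\Big)\le Z_0-\Gamma+C\cE\big(|\rho-1|+\cE\big).
\end{equation}

The deficit $\Gamma$ need not control $\|u-\psi\|_n^2/\beta^2$. The next lemma shows that it controls what we need, up to the single quantity $t:=b(\rho-1)$.

\begin{lemma}\label{lem:three}
We have
\[
\frac{P_n\max\{|u|,s\}}\lambda=1+O(\cG),\qquad \frac{\ip gu_n}\beta=\frac\omega\tau+\frac t\omega+O(\cG),\qquad |\rho-1|\lesssim\cG+|t| .
\]
\end{lemma}

\begin{proof}
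The vector $\max\{|u|,s\}=|r+k|+s$ differs from $m$ by at most $|k|$ in each entry, and $\|k\|_n\le\sqrt{2\beta\Gamma}\lesssim\lambda\sqrt\Gamma$. This proves the first claim.

For the second, write $\omega\ip g{u-\psi}_n=\ip r{u-\psi}_n+\mu\ip\psi{u-\psi}_n$. The two terms satisfy
\[
|\ip r{u-\psi}_n|\le\|r\|_n\|k\|_n+P_n(|r|q)\lesssim\beta\sqrt\Gamma,\qquad
\frac\mu\beta\ip\psi{u-\psi}_n=b\hat\rho(\rho-\hat\rho)+O(\Gamma)=t+O(\cG).
\]
It remains to use $\ip g\psi_n/\beta=\omega/\tau+O(\cE)$.

The third claim is trivial if $b>1/2$. Suppose $b\le1/2$. Lemma~\ref{lem:scalar}(a) gives $\beta\ge\omega-b\ge1/2$, and so $\mu\le1$. Entrywise, $u^2=\max\{|u|,s\}^2-s^2+\cl(u)^2$, and the same holds for $\psi$. Hence
\[
\big|\|u\|_n^2-\|\psi\|_n^2\big|\le\|k\|_n(2\|m\|_n+\|k\|_n)+2sP_nq,
\]
which gives $|\rho-1|\lesssim\cG+P_nq$. Since $0\le q\le2s$, for every $x>0$ we have, entrywise,
\[
xq\le|r|q+\frac\mu2q^2+1_{\{|r|\le x\}}\min\Big\{2sx,\frac{x^2}{2\mu}\Big\}.
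\]
The condition $|r|\le x$ means $\omega|g|\le\mu s+(1+\mu)x$. The density of $|g_1|$ is at most $1$, so the fraction of such coordinates is at most $\mu s+2x+\cE$. The average of the last term is therefore at most $sx^2/2+2sx(2x+\cE)$. Also
\[
P_n(|r|q)+\frac\mu2\|q\|_n^2\le P_n(|r|q)+\frac\mu2\|u-\psi\|_n^2\le\beta\Gamma+\frac{b\beta}2(\rho-\hat\rho)^2 .
\]
Thus $xP_nq\lesssim\cG^2+b(\rho-1)^2+x^2$. Taking $x=\cG+\sqrt b\,|\rho-1|$ gives
\[
|\rho-1|\le C\big(\cG+\sqrt b\,|\rho-1|\big).
\]
If $C\sqrt b\le1/2$, then $|\rho-1|\le2C\cG$. Otherwise $|\rho-1|\le4C^2|t|$.
\end{proof}

\noindent\textbf{Choice of $\theta$.} Take $\theta=(1+\eta)\thh$ with $\eta=\eta_1t$, where $\eta_1\le1/\omega$ is a constant to be chosen. Note that $|t|\le\omega$. We have
\[
R(\theta)^2=R_h^2+2\eta\ip{\thh-\theta_0}{\thh}+\eta^2\|\thh\|^2,\qquad B(\theta)=B_h+\eta\big(B_h-B(0)\big),
\]
and $N(\theta)=(1+\eta)N_h$. So, each with an error $O(\eta^2+\cE^2)$,
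\begin{equation}\label{eq:dilate}
R\approx R_h+\eta a/\omega,\qquad B\approx B_h+\eta b,\qquad \Lambda M\approx\Lambda M_h+\eta\lambda s/\beta .
\end{equation}
In particular $\theta\in\Theta$ when $\eta_1$ and $c_0$ are small, and $D(\theta)\lesssim\eta^2+\cE^2$. By Lemma~\ref{lem:par}(b) and $1/n\le\cE^2$, the first-order terms cancel in $J$:
\[
J=J_h+O(\eta^2+\cE^2).
\]
The derivative of $\Psi(u,\cdot)$ is $1$-Lipschitz. Combining this with Lemma~\ref{lem:three}, we get
\begin{align*}
\cA(\theta,u)&\le f(u)+(R-\omega)\frac{\ip gu_n}\beta-\rho(B-b)+\Lambda M\frac{P_n\max\{|u|,s\}}\lambda+\frac{\Lambda M^2}2\\
&=f(u)+J+(\rho-1)\Big(\frac b\omega(R-\omega)-(B-b)\Big)+O\big(\cG(|\eta|+\cE)+\eta^2\big).
\end{align*}
By \eqref{eq:dilate}, the large bracket equals $-\eta b(1-a/\omega^2)+O(\cE+\eta^2)$. By Lemma~\ref{lem:par}(a), $1-a/\omega^2\ge1/\omega^2$. Using \eqref{eq:f} and the last claim of Lemma~\ref{lem:three}, we arrive at
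\[
\cA(\theta,u)\le Z-\Gamma-\frac{\eta_1t^2}{\omega^2}+C\Big(\eta_1^2t^2+\eta_1|t|\sqrt\Gamma+\cE\big(\sqrt\Gamma+|t|+\cE\big)\Big),
\]
where $C$ does not depend on $\eta_1$. For $\eta_1$ small, Young's inequality gives
\[
\cA(\theta,u)\le Z-c(\Gamma+t^2)+C\cE^2 .
\]
By Lemma~\ref{lem:three} again, $\Pi(\theta,u)\lesssim\Gamma+t^2+\cE^2$. This proves \eqref{eq:up} for $c_1$ small enough, and completes the proof of Proposition~\ref{pro:sandwich}.

\subsection{Proofs for algorithmic tradeoffs}\label{sec:finish}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
We claim that $\min\{1,D(\hth)\}\le W$. We may assume $W<1$. By Lemma~\ref{lem:W}, every saddle point of $\cH$ on $\Theta\times U$ has $R<\omega+1$, $M<1$ and $\rho<2$, so it is interior. By convexity and concavity it is then a saddle point on $\R^p\times\R^n$. Hence the saddle value is $\min\cL/\beta$, and $\cL$ has a minimizer in $\Theta$.

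Let $\theta$ be any minimizer of $\cL$ that lies in $\Theta$. Then $\max_U\cH(\theta,\cdot)\le\min\cL/\beta$, so $\theta$ is the first component of a saddle point on $\Theta\times U$. It is therefore interior and satisfies $D(\theta)\le W$. The set of minimizers of $\cL$ is convex, meets $\Theta$, and avoids the boundary of $\Theta$. So it is contained in $\Theta$, and the claim follows. Part (a) is now the bound $\E W\lesssim1/n$.

For $(\theta,u)\in\Theta\times U$, the function $\cH(\theta,u)$ is $2(\omega+1)/\sqrt n$-Lipschitz in the Gaussian matrix $G$. Hence $W$ is $C/\sqrt n$-Lipschitz. If $x^2\ge2\E W$, Gaussian concentration gives $\PP(W>x^2)\le\exp(-cnx^4)$. Otherwise $nx^4\le nx^2\lesssim1$, and (b) is trivial once $c_*$ is large. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}
Let $\eta=(2Kn)^{-1/2}<1$. The law of $(X,(1+\eta)y)$ is that of the model with signal $(1+\eta)\theta_0$ and noise level $1+\eta$. Its Kullback--Leibler divergence from the law of $(X,y)$ is
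\[
n\Big(\eta-\log(1+\eta)+\frac{\eta^2}2+\frac{\eta^2\|\theta_0\|^2}2\Big)\le n\eta^2K=\frac12 .
\]
Replacing $y$ by $(1+\eta)y$ replaces $\hth$ by $(1+\eta)\hth$. By Pinsker's inequality, the laws of $N(\hth)$ and $(1+\eta)N(\hth)$ are within $1/2$ in total variation.

Let $I=[s'(1-\eta/3),s'(1+\eta/3)]$. The events $\{N(\hth)\in I\}$ and $\{(1+\eta)N(\hth)\in I\}$ are disjoint, and their probabilities differ by at most $1/2$. So $\PP(N(\hth)\in I)\le3/4$, which gives the first inequality.

On the positive quadrant, the derivative of $F$ in its second argument is at least $\sqrt{2/\pi}$, and $F$ is $1$-Lipschitz in its first argument. Hence
\[
\sqrt{2/\pi}\,|N-s'|\le|F(R,N)-F(\omega',s')|+|R-\omega'| .
\]
The second inequality follows on the same event. \qed

\subsubsection{Proof of Corollary~\ref{cor:iso}}\label{sec:pfiso}
Here constants depend only on $L$, and we may assume that $n$ exceeds such a constant. Normalize $\sigma_0=1$. For an integer $j\ge1$, let $\mathcal I_j$ be the instance with $jn$ samples, dimension $jp$, unit noise, the same radius $\eps$ and a signal of the same norm. By (E1)--(E3), the values of $K$ for these instances are bounded. Let $(\omega_j,s_j,\mu_j)$ solve \eqref{eq:system} for $\mathcal I_j$. Theorem~\ref{thm:main} and \eqref{eq:JSH}, after rescaling, give
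\begin{equation}\label{eq:limj}
\omega_j\to\sqrt{\sigma^2+\alpha_*^2}\big/\sigma,\qquad s_j\to\eps\nu_*/\sigma\qquad(j\to\infty).
\end{equation}

We now run the proof of Theorem~\ref{thm:main} on the instance $\mathcal I_1$, with $\varphi=0$ and with the numbers $(\omega,s,\mu,a)$ taken from $\mathcal I_j$. That proof uses \eqref{eq:system} only through three facts: the inequalities between these numbers in Lemma~\ref{lem:par}, the bound $\E\cE^2\lesssim1/n$, and $\bar\theta\in\Theta$. The first is inherited from $\mathcal I_j$.

For the other two, let $Y\in\R^2$ consist of the component of $\xi$ along $\theta_0$ and the norm of the remainder. If $\theta_0=0$, use any fixed direction. The denoiser commutes with rotations, so $\thh$ lies in the corresponding plane. Its coordinates there are those of the two-dimensional denoiser applied to $(\|\theta_0\|,0)+\tau Y$. By Lemma~\ref{lem:den} in dimension two, these coordinates, $R_h$ and $M_h$ are $O(1)$-Lipschitz functions of $Y$. The quantities $\ip\xi{\thh-\theta_0}$ and $\ip{\thh-\theta_0}{\thh}$ are inner products of $O(1)$-Lipschitz functions of size $O(1+\|Y\|)$.

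All these functions of $Y$ are the same in $\mathcal I_1$ and in $\mathcal I_j$. In both instances, $\E\|Y-(0,\delta^{-1/2})\|^4\lesssim n^{-2}$. So each of the four statistics, computed in $\mathcal I_1$, is within $O(n^{-1/2})$ in $L^2$ of its center from $\mathcal I_j$. The other terms of $\cE$ are bounded as in Lemma~\ref{lem:E}. Thus $\E\cE^2\lesssim1/n$. Jensen's inequality gives $R(\bar\theta)\le\omega+O(n^{-1/2})$ and $M(\bar\theta)\le O(n^{-1/2})$, so $\bar\theta\in\Theta$.

Since $\lambda\lesssim1$, we conclude that in $\mathcal I_1$
\[
\E\min\big\{1,\ (R(\hth)-\omega_j)^2+(N(\hth)-s_j)^2\big\}\le C/n
\]
for every $j$. Let $j\to\infty$ and use \eqref{eq:limj}. \qed

\begin{thebibliography}{MRSY19}\small

\bibitem[ASD22]{ASD22} L.~Aolaritei, S.~Shafiee, and F.~D\"orfler, \emph{Wasserstein distributionally robust estimation in high dimensions: Performance analysis and optimal hyperparameter tuning}, arXiv:2206.13269.

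\bibitem[BK23]{BK23} P.~C. Bellec and T.~Koriyama, \emph{Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators}, arXiv:2312.13254.

\bibitem[CM24]{CM24} C.~Cheng and A.~Montanari, \emph{Dimension free ridge regression}, Annals of Statistics (2024).

\bibitem[CMW23]{CMW23} M.~Celentano, A.~Montanari, and Y.~Wei, \emph{The Lasso with general Gaussian designs with applications to hypothesis testing}, Annals of Statistics (2023).

\bibitem[DS24]{DS24} E.~Dohmatob and M.~Scetbon, \emph{Precise accuracy/robustness tradeoffs in regression: Case of general norms}, ICML, 2024.

\bibitem[GMH26]{GMH26} R.~Ghane, V.~Malik, and B.~Hassibi, \emph{A convex Gaussian min-max theorem for matrix variables}, arXiv:2612.44434.

\bibitem[Gor85]{Gor85} Y.~Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel Journal of Mathematics \textbf{50} (1985), 265--289.

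\bibitem[Gor88]{Gor88} Y.~Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Geometric Aspects of Functional Analysis, Springer, 1988, 84--106.

\bibitem[GSS15]{GSS15} I.~Goodfellow, J.~Shlens, and C.~Szegedy, \emph{Explaining and harnessing adversarial examples}, ICLR, 2015.

\bibitem[Han23]{Han23} Q.~Han, \emph{Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions}, Annals of Statistics (2023).

\bibitem[HJ24]{HJ24} H.~Hassani and A.~Javanmard, \emph{The curse of overparametrization in adversarial training: Precise analysis of robust generalization for random features regression}, Annals of Statistics (2024).

\bibitem[JS22]{JS22} A.~Javanmard and M.~Soltanolkotabi, \emph{Precise statistical analysis of classification accuracies for adversarial training}, Annals of Statistics (2022).

\bibitem[JSH20]{JSH20} A.~Javanmard, M.~Soltanolkotabi, and H.~Hassani, \emph{Precise tradeoffs in adversarial training for linear regression}, COLT, PMLR \textbf{125} (2020), 2034--2078. Numbering as in arXiv:2002.10477.

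\bibitem[KZSS21]{KZSS21} F.~Koehler, L.~Zhou, D.~J. Sutherland, and N.~Srebro, \emph{Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting}, NeurIPS, 2021.

\bibitem[MM21]{MM21} L.~Miolane and A.~Montanari, \emph{The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning}, Annals of Statistics (2021).

\bibitem[MMS+18]{MMS18} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu, \emph{Towards deep learning models resistant to adversarial attacks}, ICLR, 2018.

\bibitem[MRSY19]{MRSY19} A.~Montanari, F.~Ruan, Y.~Sohn, and J.~Yan, \emph{The generalization error of max-margin linear classifiers}, arXiv:1911.01544.

\bibitem[MS24]{MS24} T.~Misiakiewicz and B.~Saeed, \emph{A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator}, preprint, 2024.

\bibitem[RZBS23]{RZBS23} A.~H. Ribeiro, D.~Zachariah, F.~Bach, and T.~B. Sch\"on, \emph{Regularization properties of adversarially-trained linear regression}, NeurIPS, 2023.

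\bibitem[Sab26]{Sab26} F.~Sabelli, \emph{Homogenization of $\ell_2$-adversarial training in high-dimensions: Exact dynamics under stochastic gradient descent}, arXiv:2607.00207.

\bibitem[Sto13]{Sto13} M.~Stojnic, \emph{A framework to characterize performance of LASSO algorithms}, arXiv:1303.7291.

\bibitem[SZS+14]{SZS14} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus, \emph{Intriguing properties of neural networks}, ICLR, 2014.

\bibitem[TOH14]{TOH14} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi, \emph{The Gaussian min-max theorem in the presence of convexity}, arXiv:1408.4837.

\bibitem[TPT20]{TPT20} H.~Taheri, R.~Pedarsani, and C.~Thrampoulidis, \emph{Asymptotic behavior of adversarial training in binary classification}, preprint, 2020.

\bibitem[TSE+19]{TSE19} D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner, and A.~Madry, \emph{Robustness may be at odds with accuracy}, ICLR, 2019.

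\bibitem[TVLK24]{TVLK24} K.~Tanner, M.~Vilucchio, B.~Loureiro, and F.~Krzakala, \emph{A high dimensional statistical model for adversarial training: Geometry and trade-offs}, preprint, 2024.

\bibitem[VTLK26]{VTLK26} M.~Vilucchio, N.~Tsilivis, B.~Loureiro, and J.~Kempe, \emph{On the geometry of regularization in adversarial training: High-dimensional asymptotics and generalization bounds}, Transactions on Machine Learning Research (2026).

\bibitem[XZC21]{XZC21} Y.~Xing, R.~Zhang, and G.~Cheng, \emph{Adversarially robust estimate and risk analysis in linear regression}, AISTATS, 2021.

\bibitem[ZKSS21]{ZKSS21} L.~Zhou, F.~Koehler, D.~J. Sutherland, and N.~Srebro, \emph{Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression}, arXiv:2112.04470.

\end{thebibliography}

\appendix

\section{Existence and uniqueness for the calibration equations}\label{app:exist}

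We prove Proposition~\ref{pro:exist}. In the appendices $g$ is again a scalar, and the normalization $\Sigma=I$, $\sigma_0=1$ is in force except in the verification of the examples. For a square-integrable map $\theta=\theta(h)$ put
\[
\bar R(\theta)=(1+\E\|\theta-\theta_0\|^2)^{1/2},\qquad \bar B(\theta)=\E\ip\xi\theta .
\]
Over such maps $\theta$, square-integrable $r=r(g)$ and $\omega\in\R$, consider the convex program
\begin{equation}\label{eq:prog}
\text{minimize}\quad\cF=\tfrac12\E\big(|r|+N(\theta)\big)^2\qquad\text{subject to}\quad\|\omega g-r\|_2\le\bar B(\theta),\quad\bar R(\theta)\le\omega .
\end{equation}

\noindent\textbf{A minimizer exists.} The point $(0,\omega_0g,\omega_0)$ is feasible and has $\cF=\omega_0^2/2$. Any feasible point with $\cF\le\omega_0^2/2$ has $\|r\|_2\le\omega_0$ and $\E N(\theta)\le\omega_0$. For every $t\ge0$ we have $\ip\xi\theta\le tN(\theta)+d(t)\|\theta\|$. Such a point therefore satisfies
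\begin{equation}\label{eq:coercive}
\omega\le\|r\|_2+\bar B(\theta)\le(1+t)\omega_0+\bar d(t)(\omega+\omega_0).
\end{equation}
Since $\bar d(t)<1$ for large $t$, these points form a bounded, closed and convex subset of a Hilbert space. The continuous convex function $\cF$ attains its minimum there.

\medskip
\noindent\textbf{A minimizer solves \eqref{eq:system}.} Let $(\theta,r,\omega)$ be a minimizer, and put $s=\E N(\theta)$, $\bar r=\E|r|$, $b=\bar B(\theta)$. The point $(\theta_0+\xi,\omega'g,\omega')$ is strictly feasible for large $\omega'$. So the two constraints have Lagrange multipliers $\beta,\beta'\ge0$. By independence, $\cF=\frac12\E(|r|+s)^2+\frac12\Var N(\theta)$. Stationarity in $(r,\omega)$ gives a subgradient $\psi$ of $\beta\|\cdot\|_2$ at $\omega g-r$ such that
\begin{equation}\label{eq:kkt}
\psi\in(|r|+s)\,\partial|r|\quad\text{a.s.},\qquad \beta'=\E[g\psi].
\end{equation}
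Likewise, $\theta$ minimizes $\frac12\E(N(\theta)+\bar r)^2-\beta\bar B(\theta)+\beta'\bar R(\theta)$.

Suppose $\beta=0$. Then $\psi=0$, $\beta'=0$ and $r=0$, and hence $N(\theta)=0$ almost surely. Only the projection of $\xi$ onto the kernel of $N$ then contributes to $\bar B(\theta)$. This gives $\omega\le\bar B(\theta)\le\sqrt{d_0/n}\,\bar R(\theta)<\omega$, a contradiction. So $\beta>0$ and $\|\omega g-r\|_2=b$.

If $b>0$, put $\mu=b/\beta$. Then $\psi=(\omega g-r)/\mu$ and $\|\psi\|_2=\beta$, and solving \eqref{eq:kkt} for $r$ gives the formula in \eqref{eq:scalar}. If $b=0$, then $r=\omega g$. In both cases $g\psi>0$ almost surely. So $\beta'>0$ and $\bar R(\theta)=\omega$.

Put $\tau=\omega\beta/\beta'$. At the minimizer, $\beta'\bar R$ and $\frac\beta{2\tau}\bar R^2$ have the same gradient. So $\theta$ is still a minimizer when the first is replaced by the second. The resulting problem is solved pointwise in $h$, and its solution is \eqref{eq:denoiser}.

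It remains to exclude $b=0$. In that case, average \eqref{eq:mono} below over independent $h,h'$. The right side has mean $2b=0$, so the continuous map $h\mapsto\thh$ is constant. But then $v-\thh\in\zeta\cS$ for every $v$, with a constant $\zeta$. This is impossible because $\cS$ is bounded. Hence $b>0$ and $(\omega,s,\mu)$ solves \eqref{eq:system}.

\medskip
\noindent\textbf{Uniqueness.} Let $(\omega,s,\mu)$ solve \eqref{eq:system}, and put $\beta'=\E[g\psi]=\omega\beta/\tau$. The point $(\thh,r,\omega)$ is feasible for \eqref{eq:prog}. Let $(\theta',r',\omega')$ be any feasible point, with objective $\cF'$. By convexity of the square, independence, Lemma~\ref{lem:scalar}(a) and Lemma~\ref{lem:den},
\begin{align*}
\cF'-\cF&\ge\E\big[m(|r'|-|r|)\big]+\E\big[(N_h+\bar r)(N(\theta')-N_h)\big]\\
&\ge\E[\psi(r'-r)]+\frac\beta\tau\E\ip{v-\thh}{\theta'-\thh}.
\end{align*}
Feasibility and the Cauchy--Schwarz inequality give $\E[\psi r']\ge\beta'\bar R(\theta')-\beta\bar B(\theta')$, with equality at $(\thh,r,\omega)$. Hence
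\[
\cF'-\cF\ge\beta'\Big(\bar R(\theta')-\bar R(\thh)-\frac1\omega\E\ip{\thh-\theta_0}{\theta'-\thh}\Big).
\]
Since $\bar R$ is strictly convex, the right side is positive unless $\theta'=\thh$. So every solution of \eqref{eq:system} gives a minimizer of \eqref{eq:prog}, and all solutions have the same $\thh$. This determines $\omega$, $s$ and $\mu\beta$. Finally,
\[
\mu\beta=\Big\|\min\Big\{\omega|g|,\ \frac\mu{1+\mu}(\omega|g|+s)\Big\}\Big\|_2
\]
is strictly increasing in $\mu$, so $\mu$ is determined too. \qed

\section{Proofs of the properties of the sequence model}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:scalar}}
Write $x=|g|$. Distinguishing the cases $\omega x\le\mu s$ and $\omega x>\mu s$, we find
\[
|\psi|=\min\Big\{\frac{\omega x}\mu,\frac{\omega x+s}{1+\mu}\Big\},\qquad m=\max\Big\{s,\frac{\omega x+s}{1+\mu}\Big\}.
\]
In the first case $r=0$ and $|\psi|\le s$. In the second $|\psi|=m$. Together with $b=\|\omega g-r\|_2$, this proves (a).

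Both $|\psi|$ and $m$ are nondecreasing functions $\phi(x)$ for which $\phi(x)/x$ is nonincreasing. So
\begin{equation}\label{eq:shape}
\phi(1)\min\{1,x\}\le\phi(x)\le\phi(1)\max\{1,x\}.
\end{equation}
We have $\E\min\{1,x\}>0.63$, $\E[x\min\{1,x\}]>0.68$ and $\|\max\{1,x\}\|_2<1.22$. These give the upper bounds in (b). The bound $\tau\ge\omega$ is the Cauchy--Schwarz inequality.

For (c), take $e=1_{\{x\le1\}}-\pi_1$ with $\pi_1=\E[\psi^21_{\{x\le1\}}]/\beta^2$. Then $|e|\le1$ and $\E[e\psi^2]=0$. Let $\nu$ be the probability measure with density $m/\lambda$ with respect to the law of $x$. By \eqref{eq:shape}, $\nu_1=\nu(x\le1)$ and $\nu_2=\nu(x\ge2)$ are bounded below by universal constants.

Let $f=\psi^2/m$. It equals $\omega^2x^2/(\mu^2s)$ in the first case above and $(\omega x+s)/(1+\mu)$ in the second. So $f(x)/(\omega x+s)$ is nondecreasing. In particular $f$ is nondecreasing, and $f(2)\ge(1+\vartheta)f(1)$ with $\vartheta=\omega/(\omega+s)$. Let $f_-\le f(1)$ be the $\nu$-average of $f$ on $\{x\le1\}$. Then $\int f\,d\nu\ge(1+\nu_2\vartheta)f_-$, and therefore
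\[
\pi_1=\frac{\nu_1f_-}{\int f\,d\nu}\le\frac{\nu_1}{1+\nu_2\vartheta},\qquad \chi=\nu_1-\pi_1\ge\frac{\nu_1\nu_2\vartheta}2 .
\]
This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:den}}
The function $Q$ differs from the objective in \eqref{eq:denoiser} by a term that does not depend on $\theta$. The optimality condition is $v-\thh\in\zeta\,\partial N(\thh)$, and $\partial N(\theta)=\{x'\in\cS:\ip{x'}\theta=N(\theta)\}$. This gives the first two claims. Expanding the squares,
\[
Q(\theta)-Q_h=\frac{\|\theta-\thh\|^2}{2\tau}+\frac{(N(\theta)-N_h)^2}{2\beta}+\frac1\tau\Big(\zeta(N(\theta)-N_h)-\ip{v-\thh}{\theta-\thh}\Big).
\]
The last term is nonnegative, which proves \eqref{eq:growth}. Adding this inequality for two values $h,h'$ gives
\begin{equation}\label{eq:mono}
\frac{\|\thh-\theta^{h'}\|^2}\tau+\frac{(N_h-N_{h'})^2}\beta\le\frac1{\sqrt n}\ip{h-h'}{\thh-\theta^{h'}}.
\end{equation}
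Both Lipschitz bounds follow, the second by Young's inequality. The optimality condition and \eqref{eq:mono} hold for arbitrary $\tau,\beta>0$ and $\bar r\ge0$, which is how they were used in Appendix~\ref{app:exist}. \qed

\subsection{Proof of Lemma~\ref{lem:par}}
By Appendix~\ref{app:exist}, the solution minimizes \eqref{eq:prog}. So $\|m\|_2^2\le2\cF\le\omega_0^2$.

The map $v\mapsto\thh$ is the proximal map of an even convex function. Hence it and the map $v\mapsto v-\thh$ are both odd and monotone. For any such map $T$, the symmetry of $\xi$ gives
\[
\E\ip{T(\theta_0+\tau\xi)}{\theta_0}=\tfrac12\E\ip{T(\theta_0+\tau\xi)-T(-\theta_0+\tau\xi)}{\theta_0}\ge0 .
\]
Therefore $-\|\theta_0\|^2\le\ip{\bar\theta-\theta_0}{\theta_0}\le0$. Since $a=\omega^2-1+\ip{\bar\theta-\theta_0}{\theta_0}$, part (a) follows.

Taking expectations in $\ip{v-\thh}{\thh}=\zeta N_h$ gives
\[
\tau b-a=\E[\zeta N_h]=\frac\tau\beta\big(\lambda s+\Var N_h\big).
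\]
By Lemma~\ref{lem:den}, $\Var N_h\le\beta\tau/(4n)$. This proves (b).

For (c), the same identity and $\bar r\le\beta$ give
\[
\Lambda=\frac{\lambda s}\beta+\frac{\lambda\bar r}\beta\le b-\frac a\tau+\lambda\le\omega+\omega_0^2+\omega_0\le3K .
\]
In the other direction, we use $\tau b\ge\omega(\omega-\|r\|_2)$, $a\le\omega^2-1$ and $\tau^2/(4n)\le1/2$ to get
\[
\frac{\tau\lambda s}\beta+\omega\|r\|_2\ge\frac12 .
\]
Here $\lambda s/\beta\le\Lambda$, and $\|r\|_2\le\beta\le4\Lambda$ because $\beta\le2\lambda$. So $6\omega\Lambda\ge1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:E}}
Each function in the first group is bounded by $4\max\{1,g^2\}$, so its empirical mean has variance $O(1/n)$. The supremum has second moment $O(1/n)$ by the Dvoretzky--Kiefer--Wolfowitz inequality. The variables $B(0)$ and $B(\bar\theta)$ are centered Gaussians with variance at most $K/n$.

By Lemmas~\ref{lem:den} and~\ref{lem:par}(c), $R_h$, $M_h$ and $\varphi(\thh)$ are $C/\sqrt n$-Lipschitz in $h$. We have $\|R_h\|_2=\omega$ and $\E M_h=0$, so \eqref{eq:poinc} and the Poincar\'e inequality bound these three terms. The gradient of $\ip{\thh-\theta_0}{\thh}$ has norm $O(R_h/\sqrt n)$, so its variance is $O(1/n)$.

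Finally, $\E B_h=b$ and
\[
B_h=\frac{R_h^2}{2\tau}+\frac\Lambda2(1+M_h)^2-\min_\theta Q(\theta).
\]
By the envelope theorem, the gradient of $\min Q$ in $(h,h_0)$ has norm $R_h/\sqrt n$. So the gradient of $B_h$ has norm $O((R_h+|M_h|)/\sqrt n)$, and $\Var B_h\lesssim1/n$. \qed

\section{Proofs of the bounds on $K$}\label{app:K}

\subsection{Proof of Proposition~\ref{pro:K}}
Part (a) follows from \eqref{eq:coercive}. For (b) we may assume $\omega\ge C_0\omega_0/\eta$, where $C_0$ is a large universal constant.

Let $r_1=\E[gr]\in[0,\omega_0]$. Since $\mu\psi=\omega g-r$, we have $\tau=\omega b/(\omega-r_1)$ and $b^2\le(\omega-r_1)^2+\omega_0^2$. Hence $\omega\le\tau\le\omega+2\omega_0$ and $\tau b\le\omega^2+2\omega_0^2$. Parts (a) and (b) of Lemma~\ref{lem:par}, which hold for all $n$, give $\E[\zeta N_h]\le3\omega_0^2$. So $\zeta N_h\le6\omega_0^2$ with probability at least $1/2$.

The variables $d(t)$, $d(t/\kappa)$ and $R_h/\tau$ are $n^{-1/2}$-Lipschitz in $h$. By \eqref{eq:poinc} and Markov's inequality, for $C_0$ large there is a value of $h$ at which all of the following hold:
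\[
\zeta N_h\le6\omega_0^2,\qquad d(t)\le1-\frac\eta2,\qquad d(t/\kappa)\ge1+\frac\eta2,\qquad \big|\|\thh\|-\tau\big|\le\frac{\eta\tau}8 .
\]
We also have $\|\theta_0\|\le\eta\tau/8$. Since $v-\thh\in\zeta\cS$,
\[
d(\zeta/\tau)\le\|\thh-\theta_0\|/\tau\le1+\eta/4<d(t/\kappa).
\]
The function $d$ is nonincreasing, so $\tau t\le\kappa\zeta$. Therefore
\[
\|\thh\|^2\le\ip v{\thh}\le\big(\|\theta_0\|+\tau d(t)\big)\|\thh\|+\tau tN_h\le\Big(1-\frac{3\eta}8\Big)\tau\|\thh\|+6\kappa\omega_0^2 .
\]
As $\|\thh\|\ge(1-\eta/8)\tau$, this gives $\frac7{32}\eta\tau^2\le6\kappa\omega_0^2$. The claim follows from $\omega\le\tau$. \qed

\subsection{Verification of (E1)--(E4)}
Case (E1) is part (a) with $t=0$.

For the other cases, note that $\Var d(t)\le1/n$, and that a mean is within one standard deviation of a median. So for $n\ge16$,
\begin{equation}\label{eq:median}
\PP\big(d(t)\le1/2\big)\ge1/2\quad\text{implies}\quad\bar d(t)\le4/5 .
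\end{equation}
Write $x=\Sigma^{1/2}h$. In case (E2) take $t=2\E\|x\|_\circ/(\eps\sqrt n)\le2/\eta$. By Markov's inequality, $d(t)=0$ with probability at least $1/2$. Now apply \eqref{eq:median} and part (a).

In (E3) and (E4) we use part (b), so we may take the radius to be $1$. For the $\ell_2$ ball and $\Sigma=I$ we have $d(t)=(\|\xi\|-t)_+$. By \eqref{eq:poinc}, $\bar d(t)$ is within $\sqrt{2/n}$ of $(\sqrt{p/n}-t)_+$. Take $t=\sqrt{p/n}-1+2\eta$ and $\kappa=3$.

For the $\ell_\infty$ ball, $\bar d(t)^2=(p/n)\,\phi(t\sqrt n)$ with $\phi(z)=2\E(g-z)_+^2$. This function is a convolution of log-concave functions, so it is log-concave, and $\phi(0)=1$. Hence $\phi(z/4)\ge\phi(z)^{1/4}$. Choose $t$ with $\phi(t\sqrt n)=(n/p)^2$. Then $\bar d(t)=\sqrt{n/p}\le1-\eta$ and $\bar d(t/4)\ge(p/n)^{1/4}\ge1+\eta$. So $\kappa=4$ works.

For (E4), work in an eigenbasis of $\Sigma$, and put $T=\sum_{j>n/16}l_j$ and $t=2\sqrt{T/n}$. By Markov's inequality, with probability at least $1/2$ we have both $\sum_{j\le n/16}h_j^2\le n/4$ and $\sum_{j>n/16}x_j^2\le4T$. On this event $d(t)\le1/2$, so $\bar d(t)\le4/5$. Projecting onto the first $9n$ coordinates gives $\bar d(\sqrt{l_{9n}})\ge3-1=2$. So part (b) applies, with $1/5$ in place of $\eta$ and $\kappa=2\sqrt{T/(nl_{9n})}\le2/\sqrt\eta$. \qed

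\end{document}
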